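# On the Price of Removing Memory from Temporal Graph Learning: An Isoperimetric Formula and Optimal Neighbor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal graph learning (TGL) methods use the past in two ways. Some keep a memory block at every node, and others read a few past events for each prediction. Methods of the second kind often do as well in practice, but it has not been known what they give up or which events they should read. We answer both questions in the minimax sense, for every temporal graph. The worst-case excess log-loss of the best predictor that reads $k$ events, relative to a model with $b$ bits of memory per node, equals an explicit isoperimetric linear program, up to a factor $1-O(\sqrt{\log(kb)/b})$. The dual program gives a neighbor sampler attaining this value. We also prove that ① *bounded neighborhoods can replace every finite memory if and only if the graph of events is hyperfinite*, and ② *on random user–item graphs, the most recent one-hop neighbors are minimax optimal*, up to a factor tending to one with $b$, among all samplers with the same sublinear budget. The positive half of ① is achieved by an online algorithm that needs neither stationarity nor knowledge of future links.

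## 1 Introduction

A temporal graph is a stream of interactions between pairs of nodes, such as users and the videos they watch. The task is to predict the outcome of each interaction from the earlier ones. The history is too long to be read in full, so every TGL method must decide how to access it.

Memory-based methods such as JODIE [Kumar et al., 2019] and TGN [Rossi et al., 2020] store a state at each node and update both states when two nodes interact. Other methods store nothing and sample past events. TGAT [Xu et al., 2020] samples multi-hop neighborhoods, CAW [Wang et al., 2021] samples temporal walks, and GraphMixer [Cong et al., 2023] uses recent interactions. Cong et al. [2024] compare these families through generalization bounds and draw the design principle that well-chosen input data can take the place of memory blocks. Their model SToNe reads only the most recent one-hop neighbors, and its accuracy drops when given two-hop or uniformly sampled neighbors instead.

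Their selection of inputs is empirical, and their theory compares upper bounds. It therefore does not say ① how much accuracy is lost when memory is removed, ② on which graphs this loss can be made negligible, or ③ which sampler is best. For a single sequence the answers are known: a window of length $k$ loses about $b/k$ per step against a $b$-bit state, however slowly the state mixes [Feder et al., 1992; Sharan et al., 2018]. We determine what replaces $b/k$ on a temporal graph. The answer depends on the geometry of the interactions, and on many graphs it does not tend to zero.

**Contributions.**

- (*Theory*) In Section 3, we give matching upper and lower bounds on the price of removing memory, for every graph and label size (Theorem 1). We then characterize the graphs on which it vanishes (Theorem 2). The lower bounds cover all architectures, adaptive samplers, and weights that are updated online.
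- (*Algorithm*) In Section 4, we give an online local predictor that competes with the best partition of the events chosen in hindsight (Theorem 3). It applies when future links depend on past outcomes.
- (*Case studies*) In Section 5, we evaluate the formula on three families of graphs. On random user–item graphs it is attained by the most recent one-hop neighbors (Theorem 4).

## 2 Related works and preliminaries

**Memory and sampling in TGL.** Souza et al. [2022] show that memory increases distinguishing power when the depth is below the temporal diameter, and that enough extra layers remove this advantage. Feldman et al. [2025] construct one graph that defeats recent sampling and another that defeats uniform sampling. Yang et al. [2024] find experimentally that recent sampling usually beats uniform sampling. These works do not determine the loss achievable on a given graph, or bound it from below for all samplers.

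**Prediction with a short memory.** Feder et al. [1992] prove that Markov predictors match finite-state predictors on every individual sequence. Sharan et al. [2018] obtain the rate for hidden Markov models and show that it is tight up to a constant. Gatmiry and Schneider [2024] use a convex program and its dual to bound the regret against a fixed action when each round sees a prescribed set of rounds. In our problem the comparator has a distributed state, and the predictor chooses what to see.

**Locality and amenability.** The closest result on graphs is due to El Alaoui and Montanari [2019]. For static estimation with side information, they show that local algorithms are nearly optimal on amenable graphs, and they give a counterexample on random regular graphs. Our upper bounds share their idea of charging information to the boundary of a region. We add a matching converse on every graph and an online guarantee. Hutchcroft et al. [2026] characterize amenability through local coordination games. Hyperfinite graph sequences were introduced by Elek [2007].

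**Tools.** That linear maps can create apparent entropy on non-amenable structures goes back to Ornstein and Weiss [1987]; see Bartholdi [2019] for general groups. Our hard instances are random linear network codes [Ho et al., 2006] with expurgation [Gallager, 1963]. We also use fractional covers, as in Madiman and Tetali [2010], and the union bound over memory states of Borodin and Cook [1982]. Our online algorithm draws on specialist experts [Freund et al., 1997] and on averaging over restart times [Schneider and Vodrahalli, 2024].

## 3 The price of removing memory

We fix the setting in Section 3.1, state the main results in Section 3.2, and discuss them in Section 3.3. Throughout, $\log$ is in base 2.

### 3.1 Problem setting

A *schedule* $G$ is a sequence of $N$ events on $n$ nodes. Event $t\in[N]$ joins two distinct nodes $u_t,v_t$. Its *record* consists of a feature $x_t$ and a label $y_t\in\{0,1\}^a$. Features are arbitrary and may include timestamps and node identities. In link prediction, each queried pair is an event and $a=1$.

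At event $t$ a method sees $x_t$, outputs a distribution $P_t$, and then sees $y_t$. Its cumulative loss is $\mathrm{loss}(P)=\sum_t-\log P_t(y_t)$.

**Memory-based method.** Node $v$ stores $b_v\ge1$ bits. We write $b=\min_v b_v$ and $B=\max_v b_v$. Let $s_t$ be the concatenated memories of $u_t$ and $v_t$ just before event $t$. A model $M=(Q,U)$ predicts $Q(\cdot\mid s_t,x_t)$ and then overwrites the two memories with $U(s_t,x_t,y_t)$. The maps $Q$ and $U$ are arbitrary, so this includes every finite-precision implementation of the memory-based method of Cong et al. [2024]. A *stream* specifies all records and the initial memories. We consider only streams with $\mathrm{loss}(M)<\infty$.

All our lower bounds use the *affine model*. Its features are triples $x_t=(\mathbf T_t,\mathbf R_t,z_t)$ of two matrices and a vector over $\mathbb F_2$. It predicts $\mathbf R_ts_t$ with probability one and writes $\mathbf T_ts_t+z_t$.

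**Local method.** A *$k$-local predictor* knows $G$, $M$ and $t$. Besides $x_t$, it may read $k-1$ earlier records, including their labels. It may choose them adaptively and at random, from anywhere in the graph, and its computation is unrestricted. SToNe, TGAT and CAW are local, with $k-1$ equal to the number of events they sample.

A *$(k,p)$-local learner* also has a $p$-bit register with a fixed initial value, representing trainable weights. After each event it may rewrite the register using its current value, the records just read, and $(x_t,y_t)$.

The price of removing memory is
$$
\mathrm{Gap}_k(G)=\sup_M\ \inf_{P\ k\text{-local}}\ \sup_{\text{streams}}\ \frac{\mathbb E\,\mathrm{loss}(P)-\mathrm{loss}(M)}{N}.
$$

**Event graph.** Each event has one input *wire* for each endpoint $v$, of width $b_v$. The wire carries the memory of $v$. Its tail is the previous event of $v$, and if there is no such event the wire is *initial*. The non-initial wires form a multigraph on $[N]$ of maximum degree 4, called the *event graph*. Adjacency, distance and connectivity refer to this graph.

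For $A\subseteq[N]$, let $\partial A$ be the set of input wires of events in $A$ that are initial or have their tail outside $A$. Let $\mathrm{cap}(A)$ be their total width. It is additive over the connected components of $A$. Given the $\mathrm{cap}(A)$ bits on $\partial A$, we can compute $s_t$ for each $t\in A$ from the earlier records in $A$. We call this *replaying* $A$.

### 3.2 Definitions and main theoretical results

We make no assumption on how the data are generated. Write $r(A)=\sum_{t\in A}r_t$.

**Definition 1.** The *isoperimetric value* of $G$ at budget $k$ is
$$
\Phi_k(G)=\frac1N\max\Big\{\sum_t r_t:\ 0\le r_t\le a,\ \ r(A)\le \mathrm{cap}(A)\text{ whenever }|A|\le k\Big\}.\tag{1}
$$

By linear programming duality,
$$
\Phi_k(G)=\frac1N\min_{\lambda,\mu\ge0}\Big\{\sum_{|A|\le k}\lambda_A\,\mathrm{cap}(A)+a\sum_t\mu_t:\ \sum_{A\ni t}\lambda_A+\mu_t\ge1\text{ for all }t\Big\}.\tag{2}
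$$
So $\Phi_k$ is the cheapest fractional cover of the events by small sets. A set costs the number of memory bits entering it, and an uncovered event costs its label length. Put
$$\gamma(k,b)=5\sqrt{\ln(6kb)/b}.$$

**Theorem 1.** *For every schedule $G$, all widths $(b_v)$, and all integers $a,k\ge1$,*
$$
\big(1-\gamma(k,b)\big)\,\Phi_k(G)\ \le\ \mathrm{Gap}_k(G)\ \le\ \Phi_k(G).
$$
*The upper bound is achieved with a non-adaptive sampler that does not depend on the model. Moreover, for every integer $m\ge1$ there is a distribution on streams under which the affine model has loss zero, while every $(k,p)$-local learner has expected loss per event at least*
$$\big(1-\gamma(mk,b)\big)\,\Phi_{mk}(G)-p/m.$$

The two bounds agree asymptotically whenever $\log k=o(b)$. For a memory of 100 single-precision numbers and $k=100$, we have $\gamma<0.34$. On long streams the lower bound does not rely on hidden initial memories: if they must be zero, it decreases by at most $an4^{mk}/N$.

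The next result treats the remaining regime, in which $b$ is fixed and $k$ is arbitrarily large.

**Definition 2.** A sequence of schedules $G_i$ with $n_i/N_i\to0$ is *hyperfinite* if for every $\varepsilon>0$ there is a $k$ with the following property. For all large $i$, the events of $G_i$ can be partitioned into blocks $A$ of size at most $k$ with $\sum_A|\partial A|\le\varepsilon N_i$.

**Theorem 2.** *Let $n_i/N_i\to0$, let labels be binary, and let all nodes have the same width $b$.*

1. *Suppose $(G_i)$ is hyperfinite. For every $b$ and $\varepsilon>0$ there is a $k$ such that every model has a $k$-local predictor with excess loss at most $\varepsilon$ per event, on every stream and for all large $i$. The predictor is deterministic and does not use the future schedule.*
2. *Suppose $(G_i)$ is not hyperfinite. There are $b$ and $c>0$ such that the following holds for all $k$ and $p$. For infinitely many $i$, there is a distribution on streams with zero initial memories under which the affine model has loss zero, while every $(k,p)$-local learner has expected loss at least $c$ per event.*

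The proofs are in Appendices A and C.

### 3.3 Discussion: insights and limitations

**Which neighbors to read.** An optimal solution of (2) is a sampling rule. At event $t$, draw a set $A\ni t$ with weight $\lambda_A$ and read its earlier events, or guess uniformly with weight $\mu_t$. The rule depends on the schedule, the widths and $a$, but not on the records.

**Dependency on depth.** Let all widths equal $b$. A connected set $A$ with $\mathrm{cyc}(A)$ independent cycles has $|A|-1+\mathrm{cyc}(A)$ internal wires, so
$$\mathrm{cap}(A)=b\,\big(|A|+1-\mathrm{cyc}(A)\big).$$
Consecutive events of one node already form a connected set. A multi-hop set of the same size is cheaper only if it closes more cycles.

**Unknown models.** Suppose $M$ is known only to lie in a finite class $\mathcal M$. We can run one predictor per model on the same sampled events and combine them by Bayes' rule. This adds at most $\log|\mathcal M|/N$ to the loss per event.

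**Limitations.** The results are worst-case over models, and a particular dataset can be much easier. They concern information: the predictors are not efficient, and we do not claim that gradient descent finds the affine model. The upper bounds cover readouts from the two endpoint memories, but not attention over the memories of further neighbors. The width $b$ in Theorem 2(2) depends on the sequence, and we do not know whether one bit always suffices.

## 4 An online algorithm

The sampler of Theorem 1 is computed from the whole schedule. In link prediction, future pairs are unknown and may depend on the labels. We remove this dependence at the cost of a larger neighborhood.

### 4.1 Hypotheses and layers

Fix a model $M$, integers $k,D\ge1$, and $\varepsilon\in(0,1/2]$.

**Hypotheses.** A *hypothesis at $t$* is a pair $h=(C,\sigma)$. Here $C$ is a connected set of at most $k$ events with $\max C=t$, and $\sigma$ assigns contents to the wires of $\partial C$. Replaying $C$ from $\sigma$ gives a prediction $Q_h$ for $y_t$.

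Since $t$ has two input wires, $C\setminus\{t\}$ has $d(h)\in\{0,1,2\}$ components $C_i$. They satisfy $\partial C_i\subseteq\partial C$, so $h_i=(C_i,\sigma|_{\partial C_i})$ is a hypothesis at $t_i=\max C_i$. We call the $h_i$ the *parts* of $h$. Let $\nu(h)=\mathrm{cap}(C)-\sum_i\mathrm{cap}(C_i)$ be the number of remaining bits of $\sigma$. For $t>\max C'$, let $\tau(C',t)$ be the number of events adjacent to $C'$ that lie strictly between $\max C'$ and $t$.

**Layers.** Let $\pi^0_t$ be uniform on the hypotheses at $t$. For $\ell=1,\dots,D$, set
$$
W^\ell_t(h)=2^{-\nu(h)}\,\varepsilon^{|d(h)-1|}\prod_{i=1}^{d(h)}\varepsilon^{\tau(C_i,t)}\,\pi^{\ell-1}_{t_i}(h_i),\qquad Z^\ell_t=\sum_hW^\ell_t(h),
$$
$$
P^\ell_t(y)=\frac1{Z^\ell_t}\sum_hW^\ell_t(h)\,Q_h(y),\qquad \pi^\ell_t(h)=\frac{W^\ell_t(h)\,Q_h(y_t)}{Z^\ell_t\,P^\ell_t(y_t)}.\tag{3}
$$
The output is $P_t=\frac1D\sum_{\ell=1}^D P^\ell_t$.

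**Theorem 3.** *The prediction $P_t$ depends only on the ball of radius $(D+1)k$ around $t$ in the event graph of $[1,t]$, and not on $y_t$. For every schedule, every stream, and every partition of the events into blocks $A$ of size at most $k$,*
$$
\mathrm{loss}(P)-\mathrm{loss}(M)\le\sum_A\Big(\mathrm{cap}(A)+2|\partial A|\log\frac1\varepsilon\Big)+8\varepsilon N+\frac{(2B+4)kN}{D}.
$$

Take $k\ge2$, $\varepsilon=1/k$ and $D=(B+2)k^2$. Since $\sum_A|\partial A|\ge2N/k$, the bound is at most $\big(1+\frac{2\log k+5}{b}\big)\sum_A\mathrm{cap}(A)$. The proof is in Appendix B.

### 4.2 Comparison to existing methods

**Comparison to memory-based methods.** The predictor stores nothing between events. All quantities in (3) are recomputed from a bounded neighborhood, as in a $D$-layer message-passing network.

**Comparison to specialist algorithms.** The weight of a specialist depends on the algorithm's earlier predictions, and through them on the whole history. In (3), each layer consults only the layer below. The resulting errors telescope across layers, which gives the term of order $1/D$.

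## 5 Case studies

**Two nodes.** Let two nodes of width $b$ interact repeatedly. Every nonempty set has $\mathrm{cap}(A)\ge2b$, with equality for intervals. Hence $\Phi_k\to\min\{a,2b/k\}$ as $N\to\infty$. This is the known rate for sequences.

**A ring.** Place an even number $n>k$ of nodes of width $b$ on a cycle, and alternate between its two perfect matchings. Let $k$ be a perfect square. Connected sets of at most $k$ events embed in $\mathbb Z^2$, where the edge-isoperimetric inequality gives $\mathrm{cap}(A)\ge2b\sqrt{|A|}$. So $r_t=\min\{a,2b/\sqrt k\}$ is feasible in (1). In (2), give weight $1/k$ to every translate of a $\sqrt k\times\sqrt k$ square, or take $\mu\equiv1$. This shows that $\Phi_k\to\min\{a,2b/\sqrt k\}$ as $N\to\infty$. The squares extend over many hops.

**Users and items.** Let every event join one of $q$ users, of width $B$, to one of $q$ items, of width $b\le B$.

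**Theorem 4.** *Fix $a$, $b$ and $B$.*

1. *On every user–item schedule, every model has a predictor that reads only the $k-1$ most recent events of the current user and has expected excess loss at most $b+B/k+Bq/N$ per event. It does not use the future schedule.*
2. *Let all endpoints be independent and uniform, with $k/q\to0$ and $N/q\to\infty$. With probability tending to one,*
$$
\Phi_k(G)=\min\{a,\,b+B/k\}+o(1),\qquad \mathrm{Gap}_k(G)\ge\big(1-\gamma(2,b)\big)\min\{a,\,b+B/k\}-o(1).
$$

The proof is in Appendix D. There are two regimes.

For long labels, $a\ge b+B/k$, recent one-hop neighbors are optimal up to the factor $1-\gamma(2,b)$. Their benefit saturates at $k\approx B/b$, and no multi-hop, walk-based or adaptive sampler with $o(q)$ reads goes substantially below $b$. Uniform sampling is worse. If $\mathbf T_t=0$, the $z_t$ are uniform, and $y_t$ copies bits of $s_t$, then a uniform sampler loses $\min\{a,b+B\}$ whenever it misses both immediate predecessors. These conclusions are consistent with the ablations of Cong et al. [2024].

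For binary labels, every predictor with $o(q)$ reads can be made nearly as bad as a coin flip, while a memory-based model makes no mistake.

## 6 Conclusion

The price of removing node memory is an isoperimetric quantity of the event graph, and the dual program selects the neighbors to read. The price vanishes for all finite memories exactly on hyperfinite graphs, even when links are generated adaptively. On other graphs, the success of memory-free methods must come from additional structure in the data, since bounded memory alone does not imply it.

---

**Organization.** Appendix A proves Theorem 1, and Appendix B proves Theorem 3. Appendix C combines their ingredients to prove Theorem 2. Appendix D proves Theorem 4.

## A The isoperimetric formula

### A.1 Proof sketch

- Lemma 1 turns a solution of (2) into a predictor.
- Lemma 2 counts connected sets with a given boundary.
- Lemma 3 shows that local learners fail if small groups of records are independent and each label is uniform given its feature.
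- Lemmas 4 and 5 turn a solution of (1) into an affine stream with this property.

### A.2 Useful lemmas

**Lemma 1.** *For every $(\lambda,\mu)$ feasible in (2) and every model $M$, some $k$-local predictor satisfies, on every stream,*
$$\mathbb E\,\mathrm{loss}(P)\le\mathrm{loss}(M)+\sum_A\lambda_A\,\mathrm{cap}(A)+a\sum_t\mu_t.$$

*Proof.* Let $\kappa_t=\sum_{A\ni t}\lambda_A+\mu_t\ge1$. For $S\subseteq A$ put
$$\lambda_{A,S}=\lambda_A\prod_{t\in S}\kappa_t^{-1}\prod_{t\in A\setminus S}(1-\kappa_t^{-1}).$$
Then $\sum_S\lambda_{A,S}=\lambda_A$, and $\sum_{(A,S):\,t\in S}\lambda_{A,S}+\mu_t/\kappa_t=1$ for every $t$.

At event $t$, predict uniformly with probability $\mu_t/\kappa_t$, at loss $a$. With probability $\lambda_{A,S}$, use a pair $(A,S)$ with $t\in S$ as follows. Read the events of $A$ before $t$. For $\sigma\in\{0,1\}^{\mathrm{cap}(A)}$, let $Q^\sigma_j$ be the prediction at $j\in A$ obtained by replaying $A$ from $\sigma$. Output
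$$
P_t^{A,S}(y)=\frac{\sum_\sigma Q^\sigma_t(y)\prod_{j\in S,\,j<t}Q^\sigma_j(y_j)}{\sum_\sigma\prod_{j\in S,\,j<t}Q^\sigma_j(y_j)}.
$$
The product over $t\in S$ telescopes. Keeping only the true value of $\sigma$,
$$
\prod_{t\in S}P^{A,S}_t(y_t)=2^{-\mathrm{cap}(A)}\sum_\sigma\prod_{t\in S}Q_t^\sigma(y_t)\ge2^{-\mathrm{cap}(A)}\prod_{t\in S}Q(y_t\mid s_t,x_t).
$$
Take $-\log$, multiply by $\lambda_{A,S}$, and sum. The loss of $M$ at each event is nonnegative and receives total weight at most one. The uniform predictions add at most $a\sum_t\mu_t$. ∎

Each event has four *ports*, pointing to the previous and next events of its two endpoints. A port of an event in $A$ is *closed* if it does not lead to an event of $A$. Every maximal run of consecutive events of a node inside $A$ contributes one wire of $\partial A$ and two closed ports. So $A$ has exactly $2|\partial A|$ closed ports.

**Lemma 2.** *Fix an event $t$ and an integer $\Lambda\ge1$. At most $2^{4k}$ connected sets $A\ni t$ have $|A|\le k$. At most $(6\Lambda)^{2j}$ connected sets $A\ni t$ have $|\partial A|=j$ and $|A|\le\Lambda j$.*

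*Proof.* Explore $A$ breadth-first from $t$, writing 1 for each closed port and 0 for each other port. The resulting string has length $4|A|$ and contains $2|\partial A|$ ones. It determines $A$ even after padding with zeros, because the exploration stops by itself. This gives the bounds $2^{4k}$ and $\binom{4\Lambda j}{2j}\le(6\Lambda)^{2j}$. ∎

**Definition 3.** A distribution on streams is *$K$-blind with label lengths $(\rho_t)$* if any $K$ or fewer records are mutually independent, and each $y_t$ is uniform on $2^{\rho_t}$ values given $x_t$.

**Lemma 3.** *Under an $mk$-blind distribution, every $(k,p)$-local learner has $\mathbb E\,\mathrm{loss}\ge\sum_t\rho_t-pN/m$.*

*Proof.* Fix the learner's randomness. Split $[N]$ into consecutive intervals of length $m$, the last possibly shorter. For an interval $I$ and a register value $\theta$, run the learner on $I$ starting from $\theta$, and put
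$$V_\theta=\prod_{t\in I}2^{\rho_t}P_t(y_t).$$
This run inspects at most $mk$ records, including those of $I$. Whether a given transcript occurs is determined by the records appearing in it. So the transcript has the same law as if all $N$ records were independent. In that case each factor has conditional mean at most one, and hence $\mathbb EV_\theta\le1$.

Let $\theta^*$ be the actual register at the start of $I$. Then $\mathbb EV_{\theta^*}\le\sum_\theta\mathbb EV_\theta\le2^p$. By Jensen's inequality, the expected loss on $I$ is
$$\rho(I)-\mathbb E\log V_{\theta^*}\ge\rho(I)-p.$$
On the first interval $\theta^*$ is fixed, so the term $p$ is absent. There are at most $N/m$ other intervals. ∎

**Linear systems.** Let $c_t=b_{u_t}+b_{v_t}$. A *system* consists of integers $0\le\rho_t\le a$ and matrices $\mathbf T_t\in\mathbb F_2^{c_t\times c_t}$ and $\mathbf R_t\in\mathbb F_2^{\rho_t\times c_t}$. It defines a random stream. The initial memories and the vectors $z_t$ are independent and uniform, the memories follow the affine model, and $y_t=\mathbf R_ts_t$. We pad $\mathbf R_t$ and $y_t$ with zeros to $a$ rows. The affine model has loss zero on this stream.

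Given a set $A$ and vectors $\alpha_t\in\mathbb F_2^{\rho_t}$ for $t\in A$, we assign a vector $\xi_w$ to each wire $w$, of the same width as $w$. Input wires of events outside $A$ receive zero. We then visit the events $t\in A$ in decreasing order. Let $\eta_t\in\mathbb F_2^{c_t}$ be the concatenation of $\xi_w$ over the two wires with tail $t$, with zero in place of a missing wire. The two input wires of $t$ receive the two blocks of
$$
\mathbf T_t^\top\eta_t+\mathbf R_t^\top\alpha_t.\tag{4}
$$
We call $(A,\alpha)$ a *$K$-witness* if $A$ is nonempty and connected, $|A|\le K$, and

- (i) $(\eta_t,\alpha_t)\ne0$ for all $t\in A$;
- (ii) $\xi_w=0$ for all $w\in\partial A$.

The last event of a witness has $\eta_t=0$, and hence $\alpha_t\neq0$. To *erase* $t$ means to set $\rho_t=0$ and delete the rows of $\mathbf R_t$. This creates no new witness, and it destroys every witness whose last event is $t$.

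**Lemma 4.** *A system with no $K$-witness gives a $K$-blind distribution. The same holds with zero initial memories, after erasing at most $n4^K$ further events.*

*Proof.* Let $|S|\le K$. The vector $(z_t,y_t)_{t\in S}$, without padding, is a linear function of independent uniform bits. If it is not uniform, then
$$\sum_{t\in S}\big(\langle\alpha_t,y_t\rangle+\langle\beta_t,z_t\rangle\big)=0$$
identically, for some $(\alpha,\beta)\ne0$. Extend $\alpha$ and $\beta$ by zero, and run (4) with $A=[N]$. With $s_t'=\mathbf T_ts_t+z_t$, we have over $\mathbb F_2$
$$\langle\mathbf T_t^\top\eta_t+\mathbf R_t^\top\alpha_t,\,s_t\rangle=\langle\eta_t,s'_t\rangle+\langle\eta_t,z_t\rangle+\langle\alpha_t,y_t\rangle.$$
Sum over $t$. Each non-initial wire contributes the same term to both sides. Writing $s_w$ for the contents of wire $w$, we obtain
$$\sum_t\langle\alpha_t,y_t\rangle=\sum_t\langle\eta_t,z_t\rangle+\sum_{w\text{ initial}}\langle\xi_w,s_w\rangle.$$
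Therefore $\eta=\beta$, and $\xi_w=0$ on all initial wires.

It follows that $A_0=\{t:(\eta_t,\alpha_t)\ne0\}$ is a nonempty subset of $S$. Let $A$ be one of its components. A wire leaving $A$ enters an event outside $A_0$, where (4) vanishes. So the recursion run on $A$ alone gives the same values on the input wires of $A$. A wire of $\partial A$ is initial or has its tail outside $A_0$, where $\eta=0$. In either case $\xi_w=0$. Thus $(A,\alpha|_A)$ is a witness, a contradiction.

For zero initial memories, first erase every event at distance less than $K$ from an event with an initial wire. There are at most $n4^K$ of these. The argument above is unchanged, except that it gives no condition on initial wires. However, the last event of $A$ has $\alpha_t\ne0$, so it was not erased. Hence $A$ has no initial wire, and we again obtain a witness. ∎

**Lemma 5.** *Let $r$ be feasible in (1) at budget $K$. Let $\Lambda\ge1$ be an integer such that $|A|\le\Lambda|\partial A|$ for every connected $A$ with $|A|\le K$ and $r(A)>0$. Then some system with no $K$-witness has*
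$$\sum_t\rho_t\ge\big(1-\gamma(\Lambda,b)\big)\sum_tr_t.$$

*Proof.* Let $\delta=\sqrt{6\ln(6\Lambda b)/b}$, so that $2\delta\le\gamma(\Lambda,b)$. If $\delta\ge1/2$, take $\rho=0$. Otherwise, obtain the $\rho_t$ by rounding the numbers $(1-\delta)r_t$ to adjacent integers, independently and without bias. Then $0\le\rho_t\le a$. Given $\rho$, choose all matrices independently and uniformly.

Fix $\rho$, $A$ and $\alpha$, and reveal the matrices of $A$ in decreasing order. The vector $\eta_t$ depends only on later matrices. If $(\eta_t,\alpha_t)\ne0$, then (4) is conditionally uniform. So (i) and (ii) hold together with probability at most $2^{-\mathrm{cap}(A)}$. There are $2^{\rho(A)}$ choices of $\alpha$. Given $\rho$, the set $A$ therefore carries a witness with probability at most
$$\min\{1,2^{\rho(A)-\mathrm{cap}(A)}\}\le(1+\delta)^{\rho(A)-\mathrm{cap}(A)}.$$

Now fix $t$ with $r_t>0$, and condition on $\rho_t$. Each $\rho_i$ is a sum of independent Bernoulli variables, so $\mathbb E(1+\delta)^{\rho_i}\le\exp(\delta(1-\delta)r_i)$. Also, $(1+\delta)^{\rho_t}\le2\exp(\delta(1-\delta)r_t)$ always. We use $r(A)\le\mathrm{cap}(A)$ and $\ln(1+\delta)\ge\delta-\delta^2/2$. A connected $A\ni t$ with $|A|\le K$ then carries a witness with conditional probability at most
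$$
2\exp\big(-\delta^2\,\mathrm{cap}(A)/2\big)\le2\,(6\Lambda b)^{-3|\partial A|}.
$$
Every nonempty set has $|\partial A|\ge2$. By Lemma 2, the conditional probability that $t$ belongs to a witness is at most
$$
2\sum_{j\ge2}(6\Lambda)^{2j}(6\Lambda b)^{-3j}\le2\sum_{j\ge2}(6b)^{-j}\le\frac1b\le\delta.
$$
Erase the last event of every witness. No witness remains, and the expected value of the remaining $\sum_t\rho_t$ is at least $(1-\delta)^2\sum_tr_t\ge(1-2\delta)\sum_tr_t$. Some outcome attains this value. ∎

### A.3 Proof of Theorem 1

The upper bound is Lemma 1, applied to an optimal solution of (2).

For the lower bound, let $K=mk$, and let $r$ be optimal in (1) at budget $K$. Lemma 5 applies with $\Lambda=K$. By Lemma 4, we obtain a $K$-blind distribution with $\sum_t\rho_t\ge(1-\gamma(K,b))N\Phi_K(G)$, on which the affine model has loss zero. Lemma 3 gives the bound for learners. Taking $m=1$ and $p=0$ gives the bound on $\mathrm{Gap}_k$. The version with zero initial memories follows from the second part of Lemma 4. ∎

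## B Analysis of the online algorithm

Fix a partition, and let $J=\sum_A|\partial A|$. For $t$ in a block $A$, let $C_t$ be the component of $t$ in $A\cap[1,t]$. The *true hypothesis* $h^*_t$ is $C_t$ with the actual contents of $\partial C_t$. Thus $Q_{h^*_t}=Q(\cdot\mid s_t,x_t)$.

The denominators in (3) are positive. Indeed, the singleton $\{t\}$ with its actual inputs has positive weight and gives $y_t$ positive probability.

### B.1 Useful lemmas

The first lemma shows that normalization costs little on average.

**Lemma 6.** *For every $\ell$, we have $\sum_t\log Z^\ell_t\le8\varepsilon N$.*

*Proof.* Let $F_t$ be the sum of $\varepsilon^{\tau(C',t)}\pi^{\ell-1}_{t'}(h')$ over all $t'<t$ and all hypotheses $h'=(C',\sigma')$ at $t'$ with $C'$ adjacent to $t$. For a fixed $h'$, the later events adjacent to $C'$ have $\tau=0,1,2,\dots$ in turn. Each $\pi^{\ell-1}_{t'}$ has total mass one, so $\sum_tF_t\le N/(1-\varepsilon)$.

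A hypothesis at $t$ is determined by its parts and its $\nu(h)$ further bits. So the hypotheses with $d$ parts have total weight at most $\varepsilon^{|d-1|}F_t^d$, and
$$Z_t^\ell\le\varepsilon+F_t+\varepsilon F_t^2\le(\varepsilon+F_t)(1+\varepsilon F_t).$$
Applying $\ln x\le x-1$ to each factor gives
$$\sum_t\ln Z_t^\ell\le N\Big(\varepsilon-1+\frac{1+\varepsilon}{1-\varepsilon}\Big)\le5\varepsilon N.$$
Finally, $5/\ln2<8$. ∎

The second lemma bounds the penalties paid by the true hypotheses.

**Lemma 7.** *Every part of a true hypothesis is a true hypothesis, and each $h^*_{t'}$ is a part of at most one $h^*_t$. Moreover,*
$$
\sum_t\nu(h_t^*)=\sum_A\mathrm{cap}(A),\qquad\sum_t|d(h^*_t)-1|\le J,\qquad\sum_t\ \sum_{h^*_{t'}\text{ part of }h_t^*}\tau(C_{t'},t)\le J.
$$

*Proof.* Let $t\in A$, and let $C'$ be a component of $C_t\setminus\{t\}$, with last event $t'$. Then $C'$ is a component of $A\cap[1,t-1]$. Hence $C'=C_{t'}$, and $t$ is the first event of $A$ after $t'$ that is adjacent to $C'$. This proves the first sentence.

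The number $\nu(h^*_t)$ is the total width of the input wires of $t$ that lie in $\partial A$. This gives the equality.

By the first sentence, $\sum_td(h^*_t)\le N$. So there are no more events with $d=2$ than with $d=0$. An event with $d=0$ has both input wires in the boundary of its block, so there are at most $J/2$ of them. This gives the second bound.

An event $f$ counted by $\tau(C_{t'},t)$ lies outside $A$. It has an input wire $w$ with tail in $C_{t'}$, and $w$ is counted by $J$. The wire $w$ determines $f$. It also determines $C_{t'}$, as the component of its tail in $A\cap[1,f]$. So no wire is used twice, which gives the last bound. ∎

### B.2 Proof of Theorem 3

The hypotheses at $t$ and their values of $\tau$ are determined by the ball of radius $k$ around $t$ in the event graph of $[1,t]$. Here a ball includes the widths, the records and the relative order of its events. By induction, layer $\ell$ depends only on the ball of radius $(\ell+1)k$. The label $y_t$ enters $\pi_t^\ell$ but not $P^\ell_t$.

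Put $\Psi_\ell=\sum_t-\log\pi^\ell_t(h^*_t)$. Its terms are nonnegative, and they are finite by Lemma 7 and induction on $\ell$. By (3),
$$
-\log P^\ell_t(y_t)+\log Q_{h_t^*}(y_t)=\log Z^\ell_t-\log W^\ell_t(h^*_t)+\log\pi^\ell_t(h^*_t).
$$
Summing over $t$ and applying Lemmas 6 and 7,
$$
\mathrm{loss}(P^\ell)-\mathrm{loss}(M)\le8\varepsilon N+\sum_A\mathrm{cap}(A)+2J\log\frac1\varepsilon+\Psi_{\ell-1}-\Psi_\ell.
$$
By convexity of $-\log$, the loss of $P$ is at most the average loss of the $P^\ell$. The last two terms telescope and contribute at most $\Psi_0/D$. By Lemma 2, there are at most $2^{4k}2^{2Bk}$ hypotheses at each event. Hence $\Psi_0\le(2B+4)kN$. ∎

## C Proof of Theorem 2

**Hyperfinite case.** Choose $\varepsilon'\le1/2$ with $\varepsilon'(b+2\log(1/\varepsilon')+9)\le\varepsilon$. Let $k'$ be the block size that Definition 2 gives for $\varepsilon'$. Apply Theorem 3 with $k'$, $\varepsilon'$ and $D=\lceil(2b+4)k'/\varepsilon'\rceil$. The excess loss is at most $\varepsilon$ per event, and the predictor reads at most $5^{(D+1)k'}$ events.

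**Non-hyperfinite case.** Let $\varepsilon>0$ be a value for which Definition 2 fails. Put $\Lambda=\lceil8/\varepsilon\rceil$, and choose $b\ge\Lambda$ with $\gamma(\Lambda,b)\le1/2$. These choices do not depend on $k$ or $p$.

Given $k$ and $p$, choose $m$ with $p/m\le\varepsilon/32$, and let $K=mk$. Infinitely many $G=G_i$ satisfy $n4^K\le\varepsilon N/32$ and have no partition into blocks of size at most $K$ with $\sum_A|\partial A|\le\varepsilon N$. Fix such a $G$.

Start with $H=[N]$. While some nonempty $A\subseteq H$ with $|A|\le K$ is joined to $H\setminus A$ by fewer than $\varepsilon|A|/4$ wires, remove $A$ from $H$. The removed sets and the singletons of the final $H$ partition $[N]$. Their boundary wires are of three kinds:

- at most $n$ initial wires;
- at most $\varepsilon N/4$ wires between a removed set and another block, each counted when the first of its two blocks was removed;
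- at most $2|H|$ wires with both ends in $H$.

Hence $\varepsilon N<n+\varepsilon N/4+2|H|$, which gives $|H|\ge\varepsilon N/4$.

Let $G'$ be the schedule consisting of the events of $H$. A wire of $G$ with both ends in $H$ is also a wire of $G'$. By the stopping rule, every $A\subseteq H$ with $|A|\le K$ has at least $\varepsilon|A|/4$ closed ports in $G'$. So, in $G'$,
$$|A|\le\Lambda|\partial A|\le\mathrm{cap}(A).$$
Thus Lemma 5 applies to $G'$ with $r\equiv1$. Together with Lemma 4, it gives a $K$-blind distribution with zero initial memories and
$$\sum_t\rho_t\ge|H|/2-n4^K\ge3\varepsilon N/32.$$

Extend this distribution to $G$ by setting $\mathbf T_t=\mathbf I$, $\mathbf R_t=0$ and $z_t=0$ for $t\notin H$. These events leave the memories unchanged and have constant records. The distribution remains $K$-blind, and the affine model still has loss zero. By Lemma 3, every $(k,p)$-local learner loses at least $c=\varepsilon/16$ per event. ∎

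## D Random user–item graphs

### D.1 A useful lemma

Work in the setting of Theorem 4(2), and let $\zeta=(\log(q/k))^{-1/2}$. Then $\zeta\to0$ and $(k/q)^\zeta\to0$. Call a connected set of $j\le k$ events *crowded* if it involves fewer than $j+1-\zeta j$ distinct nodes.

**Lemma 8.** *Each event lies in a crowded set with probability at most $\sum_{j\ge1}\big(32(k/q)^\zeta\big)^j=o(1)$.*

*Proof.* A connected set of $j$ events containing $t$ has a spanning tree rooted at $t$. Describe the tree by listing, in breadth-first order, the ports of each event that lead to its children. There are at most $16^j$ descriptions. Fix one, and follow it in the random schedule.

First reveal both endpoints of $t$. To follow a port belonging to node $v$, scan forward or backward in time, asking of each event only whether it involves $v$. Stop at the first event that does. Abort if there is none, or if that event has been reached before. Otherwise reveal its other endpoint, and call the step a *repeat* if this node has already been seen.

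Before this endpoint is revealed, all that is known about it is that it differs from certain nodes already seen. A positive answer about it would have meant that the event was reached earlier. Since all endpoints are independent, it is uniform on the remaining nodes of its side. If $s$ nodes of that side have been seen and $x$ of them are excluded, a repeat has conditional probability $(s-x)/(q-x)\le k/q$.

A completed run with $X$ repeats involves $j+1-X$ nodes. It yields a crowded set only if $X>\zeta j$, which has probability at most $2^j(k/q)^{\zeta j}$. Sum over the descriptions and over $j$. ∎

### D.2 Proof of Theorem 4

**Part 1.** Slide a window of $k$ positions along the history of each user, including windows that overhang either end. Give the set of events in each window weight $1/k$. Every event is then covered with total weight exactly one. There are at most $N+qk$ windows, and each has $\mathrm{cap}(A)\le B+b|A|$. The total cost is at most $bN+BN/k+Bq$.

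Apply Lemma 1, in which now $\kappa_t=1$ and $S=A$. The predictor draws $j$ uniformly from $\{0,\dots,k-1\}$ and replays the user's last $j$ events, or all of them if there are fewer. The bits of $\sigma$ that enter later events cancel from $P_t^{A,A}$, so the future schedule is not needed. Comparing with the solution $\mu\equiv1$, we also get
$$\Phi_k(G)\le\min\{a,\,b+B/k\}+Bq/N.$$

**Part 2.** By Lemma 8 and Markov's inequality, with probability tending to one only $o(N)$ events lie in crowded sets. Put $r_t=0$ on these events, and $r_t=\min\{a,(1-\zeta)b+B/k\}$ on the others.

Let $A$ be connected, with $|A|=j\le k$ and $r(A)>0$. Then $A$ is not crowded. It involves at least $1+(1-\zeta)j$ nodes, at least one of which is a user. Each of these nodes contributes a wire to $\partial A$. Once $\zeta\le1/2$, this gives
$$\mathrm{cap}(A)\ge B+(1-\zeta)bj\ge r(A),\qquad|\partial A|\ge j/2.$$
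Since $\mathrm{cap}$ is additive over components, $r$ is feasible in (1). Hence $\Phi_k(G)\ge\min\{a,b+B/k\}-o(1)$, which matches Part 1.

Finally, Lemma 5 applies to $r$ with $K=k$ and $\Lambda=2$. Lemmas 4 and 3, with $m=1$ and $p=0$, then give the lower bound on $\mathrm{Gap}_k(G)$. ∎
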